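\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pred}{\texttt{pred}}
\newcommand{\Rm}{R_{\max}}

\title{Optimal Algorithms for Online Ad-Auctions\\ with a Bounded Number of Bidders per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Bounded Allocation, every item has a single price and at most $d$ interested buyers, and the optimal competitive ratio is $C(d)=1-(1-1/d)^d$. We ask what takes the place of $C(d)$ in Online Ad-Auctions, where the $d$ buyers may bid different amounts. We show that the optimal ratio $\rho(d)$ is the value of an explicit linear program over functions of one variable. It lies strictly between $1-1/e$ and $C(d)$ for every $d\ge2$. For two bidders we solve the program and obtain $\rho(2)\approx0.7317$. For large $d$ we prove $\rho(d)=1-1/e+(\kappa+o(1))/(2ed)$, where
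\[
\kappa=\frac{4\left(\sqrt{e-1}-\arctan\sqrt{e-1}\right)^2}{e-2}\approx0.8545 .
\]
The corresponding constant for $C(d)$ is $1$. Our algorithm also accepts predictions. For every $d$ and every positive value of the doubt parameter, it improves both the robustness and the consistency of the best known trade-off for Ad-Auctions.
\end{abstract}

\section{Introduction}

An advertising market has many buyers, but a given item usually interests few of them. The instances behind the $1-1/e$ barrier for Ad-Auctions \cite{MSVV} have an unbounded number of bidders per item. Buchbinder, Jain and Naor \cite{BJN} showed that the ratio rises to $C(d)=1-(1-1/d)^d$ if at most $d$ buyers want each item and all of them pay the same price for it. Azar, Cohen and Roytman \cite{ACR} proved that this is optimal.

Kevi and Nguyen \cite{KN} designed algorithms with predictions for this bounded problem and for Ad-Auctions. Their first guarantee depends on $d$ through $C(d)$. Their second does not depend on $d$, although every item in their Ad-Auctions experiment has only six bidders. This paper determines how much a bound on the number of bidders is worth when the bids differ.

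\subsection{Model and Problems}

\subparagraph{Online Bounded Ad-Auctions.} Each buyer $i$ has a budget $B_i$. When item $j$ arrives, the bids $b_{ij}\ge0$ are revealed. The set $S_j=\{i:b_{ij}>0\}$ has at most $d$ elements, where $d\ge2$ is known. The algorithm irrevocably chooses fractions $x_{ij}\ge0$ subject to $\sum_ix_{ij}\le1$ and $\sum_jb_{ij}x_{ij}\le B_i$. Its revenue is $\mathcal A=\sum_{i,j}b_{ij}x_{ij}$, and $\mathcal O$ denotes the offline optimum. We write $\rho(d)$ for the supremum of the competitive ratios of online algorithms, randomized ones included.

Let $\Rm=\max_{i,j}b_{ij}/B_i$. A fractional algorithm can cut each arriving item into equal copies, so it can make $\Rm$ as small as it likes. Our results also hold for indivisible items in the limit $\Rm\to0$ (see the end of Section~\ref{sec:hard}).

\subparagraph{Learning augmented algorithms.} As in \cite{KN}, item $j$ may come with a predicted buyer $\pred(j)\in S_j\cup\{0\}$, where $0$ means no sale. The value $\mathcal P$ is the revenue of the predicted allocation if it respects the budgets, and $0$ otherwise. An algorithm is \emph{$R$-robust} if $\mathcal A\ge R\,\mathcal O$ on all instances, and \emph{$R'$-consistent} if $\mathcal A\ge R'\mathcal P$ on all instances. A parameter $\eta\in(0,1]$ expresses doubt in the predictions, and $\eta=1$ ignores them.

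\subsection{Our Approach and Contributions}

Suppose that each bidder of an item has some probability $\lambda$ of being the one to whom the optimum sells it. We promise that bidder a share $Q(\lambda)$ of the item. The promises can be kept if the shares of any $d$ probabilities with sum one add up to at most one. The choice $Q(\lambda)=\lambda$ works for every $d$ and leads to $1-1/e$. When $d$ is bounded, unlikely bidders can be promised more than their probability. The best $Q$ solves a linear program, whose value we call $\Gamma(d)$. We prove the following.

\begin{itemize}
\item $\rho(d)=\Gamma(d)$ for every $d$ (Theorem~\ref{thm:exact}). Solutions of the program give deterministic algorithms, and solutions of its dual give hard instances.
\item $1-1/e<\rho(d)<C(d)$ for every $d\ge2$. As $d$ grows, unequal bids retain a fraction $\kappa\approx0.8545$ of the advantage of $C(d)$ over $1-1/e$ (Theorem~\ref{thm:asym}).
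\item $\rho(2)$ is given by an explicit fixed point equation, and $0.7316<\rho(2)<0.7318$ (Theorem~\ref{thm:two}). In comparison, $1-1/e\approx0.632$ and $C(2)=0.75$.
\item For every $d$ and $\eta$, there is an $R$-robust and $(1-\eta+R)$-consistent algorithm with $R>1-e^{-\eta}$. For fixed $\eta$, the gain is of order $1/d$ (Theorem~\ref{thm:pred}).
\end{itemize}

\subsection{Related work}

The ratio $C(d)$ is sometimes quoted for Ad-Auctions, but the bounded-degree algorithm of \cite{BJN} needs one price per item. Naor and Wajc \cite{NW} and Albers and Schubert \cite{AS} beat $1-1/e$ under an additional lower bound $k\ge d$ on the degrees of the buyers. The closest work is by Cohen and Peng \cite{CP}. For $k\le d$, they found the tight ratio $1-(1-k/d)(1-1/d)^{d-k}$ of the allocation problem, and showed that this formula fails for Ad-Auctions. The existence of a separation between the two problems is therefore due to them. We know of no earlier guarantee above $1-1/e$ for arbitrary bids under a bound on $d$ alone. Bhangale, Chakraborty and Harsha \cite{BCH} determined the optimal ratio, about $0.7178$, of integral unweighted matching with $d=2$. There the loss comes from indivisibility.

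Ad-Auctions with untrusted advice go back to Mahdian, Nazerzadeh and Saberi \cite{MNS}; see also \cite{SE,CJS}. The algorithm of \cite{KN} is $(1-e^{-\eta})$-robust and $(1-\eta)$-consistent. The best trade-off we know of is by Lindermayr, Megow and Paul \cite{LMP}, who obtain consistency $1+R+\ln(1-R)$ at robustness $R$. This equals $1-\eta+R$ at $R=1-e^{-\eta}$, so for bounded $d$ Theorem~\ref{thm:pred} improves both coordinates. Jin and Ma \cite{JM} found the tight trade-off for two stages.

We use several known ideas. Treating a budget as an interval whose points have separate states is the panoramic view of Huang, Zhang and Zhang \cite{HZZ}, and a related decomposition appears in \cite{LTXZZ}. Reserving a $1-\eta$ fraction of each budget for the predictions comes from \cite{KN}. Our hard instances generalize the elimination instances of \cite{ACR}, who also derive hardness from duality. The functions $Q$ are dual feasible functions in the sense of bin packing \cite{FS}, with a cardinality bound. Inequality \eqref{eq:step} below resembles the recursion that Feng and Niazadeh \cite{FN} use for batched arrivals.

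\section{An Algorithm with Predictions for Bounded Ad-Auctions}\label{sec:alg}

\subparagraph{Formulation.} A \emph{quota} is a function $Q:[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:quota}
Q(\tau_1)+\dots+Q(\tau_d)\le1\qquad\text{for every probability vector }(\tau_1,\dots,\tau_d).
\end{equation}
A \emph{history} is a sequence $h=(\lambda_1,\dots,\lambda_n)\in[0,1]^n$ with $n\ge0$. We put $s_t=\prod_{k<t}(1-\lambda_k)$ and $\sigma=s_{n+1}$, and define
\begin{equation}\label{eq:V}
V_Q(h,r)=\sigma r+\sum_{t=1}^n(s_t-\sigma)Q(\lambda_t),\qquad
H_Q(r)=\inf_hV_Q(h,r),\qquad
\Gamma(d)=\max_{Q\text{ a quota}}H_Q(1).
\end{equation}
To interpret $V_Q$, consider a buyer with remaining budget $r$. In step $t$ it spends $Q(\lambda_t)$ and then leaves with probability $\lambda_t$. If it never leaves, its total spending is counted as $r$. Its expected spending is $V_Q(h,r)$.

Since $V_Q$ is affine in $Q$, the number $\Gamma(d)$ is the value of an infinite linear program. The maximum is attained, because the quotas form a compact set in the product topology and $H_Q(1)$ is upper semicontinuous in $Q$. Prepending $\lambda$ to a history gives
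\begin{equation}\label{eq:rec}
V_Q((\lambda,h),r)=Q(\lambda)+(1-\lambda)V_Q(h,r-Q(\lambda)).
\end{equation}

Let $H:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz, with $H(0)=0$. We call $H$ \emph{$\eta$-compatible} with a quota $Q$ if the following holds for all $D\in\{0,1-\eta\}$, $r\in[0,\eta]$, $q\in[0,r+D]$ and $\lambda\in[0,1]$, where $r'=r-(q-D)^+$:
\begin{equation}\label{eq:comp}
Q(\lambda)\le q\quad\Longrightarrow\quad q-H(r)+H(r')\ge\lambda\,\bigl(D+H(r')\bigr).
\end{equation}

\subparagraph{Algorithm.} Fix such a function $H$ and assume $\Rm<1$. For each buyer we keep a step function $r_i:[0,B_i]\to[0,\eta]$, its \emph{residual}, which initially equals $\eta$. From the first item at which the predicted allocation exceeds a budget, we replace all predictions by $0$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Processing of item $j$.
\smallskip\hrule
\begin{description}
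\item[Stage 1:] For each $i\in S_j$, select a finite union of intervals of total length $b_{ij}$ on which $r_i$ is largest. Map the item, viewed as $[0,1]$, onto this set by a piecewise affine bijection of slope $b_{ij}$. Cut the item into finitely many \emph{pieces} such that each $r_i$ is constant on the image of each piece.
\item[Stage 2:] Treat each piece separately. If its length is $\ell$, put $b_i=\ell b_{ij}$ and write $r_i$ for the constant residual. Let $D_i=1-\eta$ if $i=\pred(j)$, and $D_i=0$ otherwise. Define
\[
p_i(q)=D_i+H\bigl(r_i-(q-D_i)^+\bigr).
\]
Sell the piece in the fractions $q_i$ that maximize $\sum_{i\in S_j}b_i\int_0^{q_i}p_i(q)\,dq$ subject to $\sum_iq_i\le1$ and $0\le q_i\le r_i+D_i$.
\item[Stage 3:] On the image of the piece, lower the residual of buyer $i$ to $r_i'=r_i-(q_i-D_i)^+$.
\end{description}
\hrule\medskip

Buyer $i$ pays at most $b_i(r_i-r_i')+b_iD_i$ for a piece. Over the whole execution, the first terms sum to at most $\eta B_i$ and the second to at most $(1-\eta)B_i$. So the budgets are respected.

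\subparagraph{Analysis.} We first construct compatible functions. We then divide the revenue between the items and the buyers, and bound each part.

\begin{lemma}\label{lem:comp}
Let $Q$ be a quota and $H=\zeta H_Q$ with $\zeta\in[0,1]$.
\begin{enumerate}
\item[(a)] $H$ is $1$-compatible with $Q$.
\item[(b)] If $Q(\lambda)=a+(1-da)\lambda$ with $0\le a<1/d$, and $H(\eta)\le\eta-\eta^2/4-(d-1)a$, then $H$ is $\eta$-compatible with $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $H_Q$ is an infimum of affine functions with slopes in $[0,1]$ and nonnegative intercepts, and the empty history gives $r\mapsto r$. So $H$ is nondecreasing and $1$-Lipschitz, and $H(0)=0$. By \eqref{eq:rec}, the inequality
\begin{equation}\label{eq:step}
H(r)\le q+(1-\lambda)H(r-q)
\end{equation}
holds for $H_Q$ when $q=Q(\lambda)\le r$, and multiplying $H_Q$ by $\zeta$ preserves it. Its right side is nondecreasing in $q$, so it holds whenever $Q(\lambda)\le q\le r$. This is \eqref{eq:comp} for $D=0$.

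(b) It remains to treat $D=1-\eta$. Put $\beta=(d-1)a$ and $c=1-da$, so that $c\le a+c=1-\beta$. Assume $Q(\lambda)\le q$. If $q\le D$, then $r'=r$ and $q\ge(1-\beta)\lambda\ge(D+H(r))\lambda$, as required.

Otherwise write $q=D+x$, so that $r'=r-x$, and put $y=\eta-\beta-x$. The assumption $Q(\lambda)\le q$ reads $c(1-\lambda)\ge y$, and we must show
\[
H(r)-x\le(1-\lambda)(D+H(r')).
\]
The bound on $H(\eta)$ gives $H(r)-x\le y-\eta^2/4$, which settles the case $y\le0$. For $y>0$, it suffices to show $H(r)-x\le\frac yc(D+H(r'))$. Note that $D+y=1-\beta-x$.

If $H(r')\ge y$, then
\[
\frac yc(D+H(r'))\ge\frac{y(1-\beta-x)}{1-\beta}=y-\frac{xy}{1-\beta}\ge y-\frac{(\eta-\beta)^2}{4(1-\beta)}\ge y-\frac{\eta^2}4\ge H(r)-x .
\]
If $H(r')<y$, put $\lambda'=(x-a)/c$, so that $1-\lambda'=(D+y)/c>0$. We have $H(r)-x\le(1-\lambda')H(r')$, by \eqref{eq:step} if $\lambda'\ge0$ and by the Lipschitz property if $\lambda'<0$. Finally, $(D+y)H(r')\le y(D+H(r'))$.
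\end{proof}

For a piece, put $g_i=b_i\bigl(q_i-H(r_i)+H(r_i')\bigr)\ge0$ and $z=\sum_{i\in S_j}g_i$. Let $z_j$ be the sum of $z$ over the pieces of item $j$. Using the final residuals, let $\alpha_i=\int_0^{B_i}\bigl(H(\eta)-H(r_i(u))\bigr)\,du$. Telescoping gives
\begin{equation}\label{eq:split}
\mathcal A=\sum_i\alpha_i+\sum_jz_j .
\end{equation}

\begin{lemma}\label{lem:item}
For every piece of item $j$ and every $i\in S_j$, we have $z\ge b_i\,(D_i+H(r_i'))$.
\end{lemma}
\begin{proof}
The right side equals $b_ip_i(q_i)$. The program of Stage 2 is concave, and its optimality conditions give a number $\theta\ge0$ with three properties: $\theta=0$ unless $\sum_iq_i=1$; $b_ip_i(q_i)\ge\theta$ if $q_i>0$; and $b_ip_i(q_i)\le\theta$ if $q_i<r_i+D_i$.

If $q_i=r_i+D_i$, then $r_i'=0$ and $z\ge g_i\ge b_iD_i$, which is the claim. For the other buyers it suffices to prove $z\ge\theta$.

Suppose $z<\theta$. Then $\sum_iq_i=1$, and we can choose numbers $\lambda_i>g_i/\theta$, for $i\in S_j$, with sum one. If $q_i>0$, then $g_i<\lambda_ib_i(D_i+H(r_i'))$, so \eqref{eq:comp} forces $Q(\lambda_i)>q_i$. Hence $\sum_{i\in S_j}Q(\lambda_i)>1$. Since $|S_j|\le d$ and $Q\ge0$, this contradicts \eqref{eq:quota}.
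\end{proof}

\begin{lemma}\label{lem:buyer}
Fix a buyer $i$. Let $z_{ij}$ be the sum of $b_iH(r_i')$ over the pieces of item $j$, with $z_{ij}=0$ if $i\notin S_j$. If $x_j\in[0,1]$ and $v=\sum_jb_{ij}x_j\le B_i$, then
\[
\alpha_i+\sum_jx_jz_{ij}\ge(1-\Rm)H(\eta)\,v .
\]
\end{lemma}
\begin{proof}
Let $\bar r$ be the largest number such that the final residual is at least $\bar r$ on a set of measure at least $\Rm B_i$. Put $\bar H=H(\bar r)$ and, with the final residual, $Z=\int_0^{B_i}(\bar H-H(r_i(u)))^+du$.

Residuals only decrease and $b_{ij}\le\Rm B_i$. So Stage 1 never selects a point whose current residual is below $\bar r$. The images of the pieces with $r_i'<\bar r$ are therefore pairwise disjoint, and their residuals never change again. Consequently $\sum_jx_jz_{ij}\ge\bar Hv-Z$.

The final residual is at most $\bar r$ on a set of measure at least $(1-\Rm)B_i$. Thus $\alpha_i\ge(1-\Rm)B_i(H(\eta)-\bar H)+Z$. Add the two inequalities and use $B_i\ge v$.
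\end{proof}

\begin{theorem}\label{thm:alg}
Let $H$ be $\eta$-compatible with a quota and let $R=(1-\Rm)H(\eta)$. Algorithm 1 is $R$-robust and $(1-\eta+R)$-consistent.
\end{theorem}
\begin{proof}
Let $x^*$ be any feasible allocation. Since $z_j\ge\sum_ix^*_{ij}z_j$, equation \eqref{eq:split} and Lemmas~\ref{lem:item} and~\ref{lem:buyer} give
\[
\mathcal A\ge R\sum_{i,j}b_{ij}x^*_{ij}+(1-\eta)\sum_{i,j:\ \pred(j)=i}b_{ij}x^*_{ij}.
\]
For robustness, take an optimal $x^*$. For consistency, take the predicted allocation if it is feasible. If it is not, then $\mathcal P=0$.
\end{proof}

\section{Hard Instances for Bounded Ad-Auctions}\label{sec:hard}

Fix $\gamma$ with $\Gamma(d)<\gamma\le1$. We show that no algorithm is $\gamma$-competitive.

\subparagraph{Formulation.} We start from a finite dual solution. A superscript indicates the history to which $\lambda_t$, $s_t$ and $\sigma$ belong.

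\begin{lemma}\label{lem:dual}
There are finitely supported weights $\pi_h\ge0$ on histories, with sum $1$, and $\nu_\tau\ge0$ on probability vectors, with sum $N>0$, such that
\begin{gather}
N+\sum_h\pi_h\sigma^h<\gamma,\label{eq:dualobj}\\
\sum_h\pi_h\sum_{t:\ \lambda^h_t=\lambda}(s^h_t-\sigma^h)\le A(\lambda):=\sum_\tau\nu_\tau\,|\{k:\tau_k=\lambda\}|\qquad\text{for all }\lambda.\label{eq:dualfeas}
\end{gather}
\end{lemma}
\begin{proof}
No $Q\in[0,1]^{[0,1]}$ satisfies all the constraints \eqref{eq:quota} together with $V_Q(h,1)\ge\gamma$ for all $h$. Each constraint is closed in the product topology, so a finite subfamily is already infeasible. For each $\lambda$ occurring in it, add the constraint \eqref{eq:quota} for $(\lambda,1-\lambda,0,\dots,0)$. The resulting finite system has no nonnegative solution.

Farkas' lemma gives nonnegative weights satisfying \eqref{eq:dualfeas} and $\sum_\tau\nu_\tau+\sum_h\pi_h(\sigma^h-\gamma)<0$. Hence $\sum_h\pi_h>0$, and we normalize this sum to $1$. If $N=0$, then \eqref{eq:dualfeas} forces $\sigma^h=1$ whenever $\pi_h>0$, which contradicts \eqref{eq:dualobj}.
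\end{proof}

A \emph{state} is a pair $v=(h,t)$, where $\pi_h>0$ and $1\le t\le|h|+1$. Define
\[
f_v=\pi_hs^h_t,\qquad\mu_v=1-\prod_{k\ge t}(1-\lambda^h_k).
\]
The state is \emph{active} if $\mu_v>0$. In that case we write $\lambda_v=\lambda^h_t$ and $v^+=(h,t+1)$. Then $1-\mu_v=(1-\lambda_v)(1-\mu_{v^+})$, and \eqref{eq:dualfeas} says that $\sum_{v\text{ active}:\ \lambda_v=\lambda}f_v\mu_v\le A(\lambda)$.

\subparagraph{Instance.} Let $M$ and $T$ be positive integers. All budgets equal $1$, and every state has a pool of buyers that is initially empty. A \emph{rounding} of $x$ is a random integer in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. We perform $T$ rounds with independent randomness. Each has four steps.
\begin{enumerate}
\item For every $h$, add new buyers to the pool of $(h,1)$. Their number is a rounding of $M\pi_h/N$.
\item Draw $\tau$ with probability $\nu_\tau/N$. For each $k\le d$, draw an active state $v_k$ with $\lambda_{v_k}=\tau_k$, choosing $v$ with probability $f_v\mu_v/A(\tau_k)$. With the remaining probability, there is no team $k$. Otherwise, form team $k$ by removing $n_k$ buyers from the pool of $v_k$, where $n_k$ is a rounding of $M/\mu_{v_k}$. If the pool runs out, complete the team with new \emph{extra} buyers in state $v_k$.
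\item If there is a team, release one item for each way of choosing one member from every team. The chosen member of team $k$ bids $n_k/\prod_ln_l$, where $l$ ranges over the teams. Nobody else bids.
\item Draw one index, choosing $k$ with probability $\tau_k$. Team $k$, if it exists, \emph{retires} and never bids again. Every other team $l$ joins the pool of $v_l^+$.
\end{enumerate}
At the end, every buyer who has been introduced and has not retired receives a private item with bid $1$.

Each item has at most $d$ bidders. The instance does not depend on the algorithm, and a sufficient supply of buyers can be announced in advance. In step 3, the bids of each team member sum to $1$. The optimum can give the items of each round to the retiring team, and so it exhausts the budget of every buyer introduced. Thus
\begin{equation}\label{eq:opt}
\mathbb E[\mathcal O]\ge TM/N .
\end{equation}

\subparagraph{Analysis.} The constants hidden in the next two lemmas may depend on $M$, $\pi$ and $\nu$, but not on $T$.

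\begin{lemma}\label{lem:pools}
The expected number of extra buyers is $O(\sqrt T)$, and so is the expected number of buyers left in active pools.
\end{lemma}
\begin{proof}
Fix an active state $v=(h,t)$. In one round, the expected number of buyers requested from its pool is $Mf_v/N$. Apart from extra buyers, the expected number entering it is $M\pi_h/N$ if $t=1$, and $(1-\lambda^h_{t-1})Mf_{(h,t-1)}/N$ if $t>1$. Both expressions equal $Mf_v/N$.

The numbers requested and entering are bounded by a constant $K$ and do not depend on the contents of the pools. So the cumulative entries minus requests form a random walk $Y_1,\dots,Y_T$ with bounded i.i.d.\ increments of mean zero. By Doob's inequality, $Y^*=\max_k|Y_k|$ has expectation $O(\sqrt T)$.

After round $k$ the pool has size $Y_k+X_k$, where $X_k$ counts the extra buyers created in state $v$ so far. If $X_k>X_{k-1}$, the pool ran out in round $k$, so $Y_k+X_k\le K$. Hence $X_T\le K+Y^*$, and the final size is at most $K+2Y^*$.
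\end{proof}

\begin{lemma}\label{lem:pot}
Every online algorithm satisfies $\mathbb E[\mathcal A]\le T(M+1)+\frac{TM}N\sum_h\pi_h\sigma^h+O(\sqrt T)$.
\end{lemma}
\begin{proof}
A buyer who has spent $x$ has potential $x$ if it has retired, and $\mu_vx+1-\mu_v$ if it is in state $v$. Let $\Phi$ be the total potential of the buyers introduced so far.

Step 1 raises $\Phi$ by $\frac MN\sum_h\pi_h\sigma^h$ in expectation. Step 2 raises it by at most $1$ per extra buyer. Step 3 releases $\prod_ln_l$ items, and so raises it by at most $\max_k\mu_{v_k}n_k\le M+1$. Step 4 leaves its conditional expectation unchanged, since
\[
\lambda_vx+(1-\lambda_v)(\mu_{v^+}x+1-\mu_{v^+})=\mu_vx+1-\mu_v .
\]
A buyer in an inactive state has potential $1$. So the revenue, including the private items, is at most the value of $\Phi$ after round $T$ plus the number of buyers in active pools. Lemma~\ref{lem:pools} completes the proof.
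\end{proof}

\begin{theorem}\label{thm:exact}
For every $d\ge2$, the optimal competitive ratio of Online Bounded Ad-Auctions is $\rho(d)=\Gamma(d)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:comp}(a) and Theorem~\ref{thm:alg}, with $\eta=1$ and $\Rm\to0$, give $\rho(d)\ge\Gamma(d)$. By \eqref{eq:opt} and Lemma~\ref{lem:pot}, letting $T\to\infty$ gives $\rho(d)\le N(1+1/M)+\sum_h\pi_h\sigma^h$. By \eqref{eq:dualobj}, this is below $\gamma$ for large $M$. Finally, let $\gamma$ decrease to $\Gamma(d)$.
\end{proof}

\subparagraph{Indivisible items.} The hard instances keep an integral optimum when their items are cut into small copies, so the upper bound applies to indivisible items with small bids. Conversely, sell item $j$ to buyer $i$ with probability $x_{ij}$, independently across items, and cap payments at the budgets. The total bid $Y$ won by buyer $i$ has mean $m\le B_i$ and variance at most $\Rm B_im$. It follows that $\mathbb E(Y-B_i)^+\le\sqrt{\Rm}\,m$. For $m\ge B_i/4$, use $\mathbb E(Y-m)^+\le\frac12\sqrt{\operatorname{Var}Y}$; otherwise use $(Y-B_i)^+\le(Y-m)^2/(4(B_i-m))$. So rounding keeps a $1-\sqrt{\Rm}$ fraction of the revenue in expectation.

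\section{Explicit Bounds for Every Number of Bidders}

\subparagraph{Formulation.} Define
\[
E(u)=e^u-1-u,\qquad J(u)=\int_0^u\sqrt{e^v-1}\,dv=2\sqrt{e^u-1}-2\arctan\sqrt{e^u-1},
\]
so that $\kappa=J(1)^2/E(1)$. Every history satisfies $\sum_t\lambda_ts_t=1-\sigma$. With $\delta(\lambda)=Q(\lambda)-\lambda$ and $S=\sum_t\lambda_t$, this gives
\begin{equation}\label{eq:delta}
V_Q(h,1)=1-\sigma S+\sum_t(s_t-\sigma)\,\delta(\lambda_t).
\end{equation}
Condition \eqref{eq:quota} says that $\sum_k\delta(\tau_k)\le0$.

\subparagraph{Analysis.} We obtain lower bounds from affine quotas, and then show that no quota does better to first order in $1/d$.

\begin{lemma}\label{lem:affine}
Let $0\le a<1/d$ and $c=1-da$. Then $Q(\lambda)=a+c\lambda$ is a quota, and for $\eta\in(0,1]$,
\[
H_Q(\eta)\ge1-e^{-\eta}+e^{-\eta}\Bigl(\sqrt{2ac}\,J(\eta)-da\,E(\eta)\Bigr)-O(a+d^2a^2),
\]
where the hidden constant is absolute.
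\end{lemma}
\begin{proof}
Condition \eqref{eq:quota} holds with equality. By continuity, it suffices to consider histories with all $\lambda_t<1$. Put $\ell_t=-\ln(1-\lambda_t)$, $u_t=\sum_{k\ge t}\ell_k$ and $U=\sum_t\ell_t$. Then $\sigma=e^{-U}$ and $s_t=\sigma e^{u_t}$, so
\[
e^UV_Q(h,\eta)=\eta+cE(U)+\sum_t\Bigl[c(\ell_t-1+e^{-\ell_t})+a(e^{u_t}-1)\Bigr].
\]
We have $2(\ell-1+e^{-\ell})\ge4(1-e^{-\ell/2})^2$ for $\ell\ge0$, since the difference vanishes at $0$ and has derivative $2(1-e^{-\ell/2})^2$. Also, $e^v-1\le e^{v-u}(e^u-1)$ for $v\le u$. By the AM--GM inequality, the $t$-th bracket is therefore at least
\[
\sqrt{2ac}\cdot2(1-e^{-\ell_t/2})\sqrt{e^{u_t}-1}\ \ge\ \sqrt{2ac}\int_{u_t-\ell_t}^{u_t}\sqrt{e^v-1}\,dv .
\]
Summing over $t$ gives $V_Q(h,\eta)\ge G(U)+\Delta(U)$, where
\[
G(U)=e^{-U}(\eta+E(U)),\qquad\Delta(U)=e^{-U}\bigl(\sqrt{2ac}\,J(U)-da\,E(U)\bigr).
\]
Let $x=\min\{1,|U-\eta|\}$. Since $G(\eta)=1-e^{-\eta}$ and $G'(U)=e^{-U}(U-\eta)$, we have $G(U)\ge1-e^{-\eta}+x^2/(2e^2)$. The functions $e^{-U}J(U)$ and $e^{-U}E(U)$ are bounded and Lipschitz on $[0,\infty)$, so $\Delta(U)\ge\Delta(\eta)-O(\sqrt a+da)\,x$. Minimizing over $x$ proves the lemma.
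\end{proof}

\begin{lemma}\label{lem:strict}
For every $d\ge2$, we have $\Gamma(d)<C(d)$.
\end{lemma}
\begin{proof}
Put $p=1/d$ and $m=1-p$, and suppose that a quota has $H_Q(1)\ge1-m^d$. Condition \eqref{eq:quota} gives $\delta(p)\le0$. The history of $d-1$ copies of $p$ has $\sigma S=m^d$, so \eqref{eq:delta} gives $\delta(p)\ge0$. Thus $\delta(p)=0$.

Let $0<x<p$. The history consisting of $p+x$ followed by $d-2$ copies of $p$ has $\sigma S=m^d-m^{d-2}x^2$ and $1-\sigma\ge p$. By \eqref{eq:delta}, $\delta(p+x)\ge-dx^2$. The history consisting of $p-x$ followed by $d-1$ copies of $p$ has $\sigma S=m^d+m^{d-1}(px-x^2)$. Hence $\delta(p-x)\ge m^{d-1}(px-x^2)$. For small $x$, the vector $(p+x,p-x,p,\dots,p)$ violates \eqref{eq:quota}.
\end{proof}

\begin{lemma}\label{lem:upper}
As $d\to\infty$, we have $\Gamma(d)\le1-\frac1e+\frac{\kappa+o(1)}{2ed}$.
\end{lemma}
\begin{proof}
Let $Q$ be an optimal quota. Lemma~\ref{lem:affine} with $a=0$ gives $H_Q(1)\ge1-1/e$. For small $\lambda>0$, the history of $\lceil1/\lambda\rceil$ copies of $\lambda$ has $\sigma S=1/e+O(\lambda)$ and $\sum_t(s_t-\sigma)=(1-2/e+O(\lambda))/\lambda$. So \eqref{eq:delta} gives, with an absolute constant,
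\begin{equation}\label{eq:apriori}
\delta(\lambda)\ge-O(\lambda^2).
\end{equation}

Fix an integer $K$, on which the hidden constants may now depend. For $1\le k\le K$, let $E_k=\int_{(k-1)/K}^{k/K}(e^v-1)\,dv$, so that $\sum_kE_k=E(1)$. Let $J_K=\sum_k\sqrt{E_k/K}$. Choose integers $n_k=d\sqrt{E_k}/\sum_l\sqrt{E_l}+O(1)$ with sum $d$, and put $p_k=E_k/(E(1)n_k)=\Theta(1/d)$. Since $\sum_kn_kp_k=1$, condition \eqref{eq:quota} gives
\begin{equation}\label{eq:pack}
\sum_kn_k\,\delta(p_k)\le0 .
\end{equation}

Consider the history $h$ made of blocks $K,K-1,\dots,1$ in this order, where block $k$ consists of $\lfloor1/(Kp_k)\rfloor$ copies of $p_k$. It satisfies
\[
S=1-O(1/d),\qquad\sum_t\lambda_t^2=\frac{J_K^2}{E(1)d}+O(d^{-2}),\qquad\sigma=e^{-S}\Bigl(1-\frac12\sum_t\lambda_t^2\Bigr)+O(d^{-2}).
\]
As $Se^{-S}=1/e-O(d^{-2})$, we get
\[
1-\sigma S=1-\frac1e+\frac{J_K^2}{2eE(1)d}+O(d^{-2}).
\]

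Let $L_k$ be the sum of $s_t-\sigma$ over block $k$. With $v_t=\sum_{l\ge t}\lambda_l$, we have $s_t-\sigma=(e^{v_t}-1)/e+O(1/d)$. So $p_kL_k$ is, up to $O(1/d)$, a Riemann sum for $E_k/e$ with mesh $O(1/d)$. Thus $L_k=n_kE(1)/e+O(1)$. With $\Lambda=\max_kL_k/n_k$, it follows that $0\le\Lambda n_k-L_k=O(1)$. By \eqref{eq:apriori} and \eqref{eq:pack},
\[
\sum_kL_k\,\delta(p_k)=\Lambda\sum_kn_k\,\delta(p_k)-\sum_k(\Lambda n_k-L_k)\,\delta(p_k)\le O(d^{-2}).
\]
Now \eqref{eq:delta} gives $\limsup_d2ed\,(\Gamma(d)-1+1/e)\le J_K^2/E(1)$. Finally, $J_K\to J(1)$ as $K\to\infty$.
\end{proof}

\begin{theorem}\label{thm:pred}
For every $d\ge2$ and $\eta\in(0,1]$, there is an $R>1-e^{-\eta}$ and a deterministic algorithm that is $R$-robust and $(1-\eta+R)$-consistent. For fixed $\eta$ and $d\to\infty$, one can take
\[
R=1-e^{-\eta}+\frac{e^{-\eta}J(\eta)^2}{2E(\eta)\,d}-O(d^{-2}).
\]
\end{theorem}
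\begin{proof}
Take the quota $Q$ of Lemma~\ref{lem:affine}, and scale $H_Q$ to a function $H$ with
\[
H(\eta)=\min\{H_Q(\eta),\ \eta-\eta^2/4-(d-1)a\}.
\]
For fixed $d$ and small $a>0$, both terms exceed $1-e^{-\eta}$. For the first, the term of order $\sqrt a$ in Lemma~\ref{lem:affine} dominates. For the second, use $1-e^{-\eta}\le\eta-\eta^2/3$.

For large $d$, choose $a=J(\eta)^2/(2d^2E(\eta)^2)$. By Lemma~\ref{lem:affine}, the first term is at least the stated expression. The second exceeds $1-e^{-\eta}$ by at least $\eta^2/12-O(1/d)$. In both cases, apply Lemma~\ref{lem:comp}(b) and Theorem~\ref{thm:alg} after cutting the items into sufficiently small copies.
\end{proof}

\begin{theorem}\label{thm:asym}
For every $d\ge2$, we have $1-1/e<\rho(d)<C(d)$. As $d\to\infty$,
\[
\rho(d)=1-\frac1e+\frac{\kappa+o(1)}{2ed},\qquad\text{whereas}\qquad C(d)=1-\frac1e+\frac{1+o(1)}{2ed}.
\]
\end{theorem}
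\begin{proof}
The lower bounds are Theorem~\ref{thm:pred} with $\eta=1$. The upper bounds follow from Theorem~\ref{thm:exact} and Lemmas~\ref{lem:strict} and~\ref{lem:upper}.
\end{proof}

\section{The Optimal Ratio for Two Bidders}

\subparagraph{Formulation.} For $d=2$, condition \eqref{eq:quota} reads $Q(\lambda)+Q(1-\lambda)\le1$. On bounded functions $F:[0,\frac12]\to\mathbb R$, define the operator
\[
(\mathcal TF)(m)=\inf_{0\le u\le1/2}\frac{1+mu\,F(u)}{1-m+mu}.
\]
It is monotone, and it is a contraction with factor $1/3$ in the supremum norm. From now on, $F$ denotes its unique fixed point, and
\[
p^*=F(1/2),\qquad\omega=\frac1{2p^*},\qquad w(p)=\sup_{0\le u\le1/2}u\,(p-F(u)).
\]

\subparagraph{Analysis.} We show that $\Gamma(2)=1-\omega$. The following properties of $F$ are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:F}
The function $F$ is continuous, $F(0)=1$, and $F(u)-u$ is nondecreasing. The function $w$ is nonnegative and differentiable on $\mathbb R$, and $w'$ is $\frac12$-Lipschitz with values in $[0,\frac12]$. Moreover, $1.863\le p^*\le1.864$, and
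\begin{equation}\label{eq:fix}
(1-m)F(m)+m\,w(F(m))=1\qquad\text{for }0\le m\le1/2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:twoup}
$\Gamma(2)\le1-\omega$.
\end{lemma}
\begin{proof}
Let $Q$ be a quota with $H_Q(1)=1-\omega'$. By Lemma~\ref{lem:strict}, $\omega'>0$. Put $\widetilde Q(m)=1-Q(1-m)\ge Q(m)$. For $m,u\in[0,\frac12]$, the history $(1-m,u)$ gives
\[
1-\omega'\le1-(1-m+mu)\,\widetilde Q(m)+mu\,\widetilde Q(u).
\]
Hence $\widetilde Q/\omega'\le\mathcal T(\widetilde Q/\omega')$. Iterating $\mathcal T$ gives $\widetilde Q/\omega'\le F$. Since $\widetilde Q(1/2)\ge1/2$, we obtain $\omega'\ge\omega$.
\end{proof}

\begin{lemma}\label{lem:twolow}
$\Gamma(2)\ge1-\omega$.
\end{lemma}
\begin{proof}
Let $Q(\lambda)=\omega F(\lambda)$ for $\lambda\le1/2$, and $Q(\lambda)=1-\omega F(1-\lambda)$ for $\lambda\ge1/2$. This is a quota with $Q(0)=\omega\ge1/4$ and $Q(1/2)=1/2$, and $Q(\lambda)-\omega\lambda$ is nondecreasing. Write $H=H_Q$. By \eqref{eq:rec} with $\lambda=1-m$, it suffices to prove
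\begin{equation}\label{eq:goal}
m\,H(Q(m))\ge Q(m)-\omega\qquad\text{for }0\le m\le1 .
\end{equation}

Put $W(r)=\omega\,w(r/\omega)=\max_{u\le1/2}u(r-Q(u))$. We claim that for $r=\frac12+t\in[0,1-\omega]$,
\begin{equation}\label{eq:W}
W(r)\le r-H(r)\le W(r)+\frac{(t^+)^2}{4\omega}.
\end{equation}
Rearranging \eqref{eq:V} gives $r-V_Q(h,r)=\sum_ks_k\lambda_k\bigl(r-Q(\lambda_1)-\dots-Q(\lambda_k)\bigr)$. Histories of length one give the first inequality. For the second, we may truncate $h$ before the first nonpositive bracket. Since $r\le3\omega$, at most two terms remain.
\begin{itemize}
\item If there is no term, or one term with $\lambda_1\le1/2$, the sum is at most $W(r)$.
\item If there is one term with $\lambda_1=\frac12+v$ and $v>0$, the sum is at most $(\frac12+v)(t-\omega v)\le\frac t2+\frac{(t^+)^2}{4\omega}$. Taking $u=1/2$ shows that $t/2\le W(r)$.
\item If there are two terms, then $Q(\lambda_1)<r-\omega\le1/2$, so the first term is at most $W(r)$. The second is at most $\lambda_2(r-2\omega-\omega\lambda_2)\le\lambda_2(t-\omega\lambda_2)\le\frac{(t^+)^2}{4\omega}$.
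\end{itemize}
This proves \eqref{eq:W}.

For $m\le1/2$ we have $Q(m)\le1/2$. So \eqref{eq:W} and \eqref{eq:fix} show that \eqref{eq:goal} holds with equality. In particular $H(1/2)=2b$, where $b=\frac12-\omega\in(0,\frac14]$.

For $m>1/2$, write $Q(m)=\frac12+t$ with $0<t\le b$. Then $Q(1-m)=\frac12-t$. Put $\xi=w'(p^*)=W'(1/2)$ and $X=2b-p^*t^2$. Since $W'$ is $\frac1{2\omega}$-Lipschitz, \eqref{eq:W} gives
\[
H(\tfrac12\pm t)\ge X\pm(1-\xi)t>0 ,
\]
where positivity follows from $p^*t\le1/2$ and $t\le b$. Equality in \eqref{eq:goal} at $1-m$ gives $1-m=(b-t)/H(\frac12-t)$. So \eqref{eq:goal} at $m$ follows from
\[
\frac{b+t}{X+(1-\xi)t}+\frac{b-t}{X-(1-\xi)t}\le1 .
\]
After clearing denominators, this becomes $Xp^*\le1-\xi^2$. We have $Xp^*\le2bp^*=p^*-1$. By \eqref{eq:fix}, $w(p^*)=2-p^*$. Since $w'$ is $\frac12$-Lipschitz,
\[
0\le w(p^*-2\xi)\le w(p^*)-2\xi^2+\xi^2=2-p^*-\xi^2 .
\]
Thus $p^*-1\le1-\xi^2$, as required.
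\end{proof}

\begin{theorem}\label{thm:two}
With at most two bidders per item, the optimal competitive ratio is
\[
\rho(2)=1-\frac1{2F(1/2)}\in(0.7316,\ 0.7318).
\]
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:exact} with Lemmas~\ref{lem:F}, \ref{lem:twoup} and~\ref{lem:twolow}.
\end{proof}

\section{Conclusion}

A bound on the number of bidders helps in Ad-Auctions, strictly less than it does with a common price, and the program \eqref{eq:V} measures the gain exactly. We evaluated the program for $d=2$ and to first order in $1/d$. We do not have a simpler expression for fixed $d\ge3$. For $\eta<1$, we do not claim that the trade-off of Theorem~\ref{thm:pred} is optimal. We also have not bounded the number of steps of the residual functions, so an efficient implementation remains to be worked out.

\appendix
\section{The Fixed Point for Two Bidders}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
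Let $\mathcal K$ be the set of continuous convex functions $f$ on $[0,\frac12]$ such that $f(0)=1$ and $f(u)-u$ is nondecreasing. It is nonempty and closed under uniform limits. We show that $\mathcal T$ maps $\mathcal K$ into itself, which implies $F\in\mathcal K$.

Let $f\in\mathcal K$ and $w_f(p)=\max_{0\le u\le1/2}u(p-f(u))$. The function $uf(u)-u^2$ is convex, being a product of two nonnegative, nondecreasing convex functions. So $w_f$ is the conjugate of a $2$-strongly convex function on $[0,\frac12]$. It is therefore differentiable, and $w_f'$ is $\frac12$-Lipschitz with values in $[0,\frac12]$. Also $w_f\ge0$, and $w_f(p)=0$ for $p\le1$.

By the definition of $\mathcal T$, we have $p\le(\mathcal Tf)(m)$ if and only if $(1-m)p+m\,w_f(p)\le1$. Thus $(\mathcal Tf)(m)$ is the unique solution of $(1-m)p+m\,w_f(p)=1$, and it lies in $[1,1/(1-m)]$. In other words, $\mathcal Tf$ is the inverse of
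\[
m(p)=\frac{p-1}{g(p)},\qquad\text{where }g(p)=p-w_f(p)\text{ and }1\le p\le(\mathcal Tf)(1/2).
\]
On this interval, $0\le m\le\frac12$, $1\le g\le2$ and $\frac12\le g'\le1$. Hence $m'=(1-mg')/g$ lies in $[\frac14,1]$ and is Lipschitz. Almost everywhere,
\[
g\,m''=m\,w_f''-2g'm'\le\tfrac14-\tfrac14=0 .
\]
So $m$ is concave and increasing with slope at most $1$, and $m(1)=0$. Its inverse belongs to $\mathcal K$. Taking $f=F$ now gives all the claims except the numerical bounds.

For the upper bound, use $u=0$, $u=0.15$ and $u=0.28$ in turn in $F=\mathcal TF$:
\[
F(0.15)\le\frac1{0.85}<1.1765,\quad F(0.28)\le\frac{1+0.042\cdot1.1765}{0.762}<1.3772,\quad p^*\le\frac{1+0.14\cdot1.3772}{0.64}<1.864 .
\]

For the lower bound, put $x=u/(1-u)\in[0,1]$. We have $0\le F(u)-1\le x$ and $w(p)\le(p-1)^2/4$. So \eqref{eq:fix} gives $uF(u)\ge x(1-ux^2/4)$, and
\[
p^*=\inf_u\frac{2+uF(u)}{1+u}\ge\min_{0\le x\le1}\frac{2+3x+x^2-x^4/4}{1+2x}.
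\]
The minimum is at least $1.863$ if $\varphi(x)=0.137-0.726x+x^2-x^4/4$ is nonnegative on $[0,1]$. On $[0,0.6]$ we have $\varphi''\ge0.92$, while $\varphi(0.39)>0.00017$ and $|\varphi'(0.39)|<0.006$. Hence $\varphi>0.00017-0.006^2/1.84>0$ on that interval. On $[0.6,1]$, the derivative $\varphi'$ is concave and positive at both ends, so $\varphi$ is increasing there.
\end{proof}

\end{document}
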